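# A Dichotomy for Uniform Interpolation in Flat Local Extensions of Real Closed Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which local extensions of the theory of real closed fields by finitely many flat clauses acquire uniform interpolation when the language is enlarged. The enlarged theory may have an infinite signature, but it must be conservative for ground formulae, have decidable ground satisfiability and have computable uniform interpolants. We prove that it exists if and only if the *frontiers*, which separate realized from excluded function values, lie on algebraic hypersurfaces of bounded degree. This condition holds if in each clause at most one inequality links different extension terms and this inequality is linear. It is preserved under unions with disjoint extension symbols. It fails for monotone, Lipschitz and convex functions.

## 1 Introduction

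This paper is concerned with the limits of uniform interpolation in local extensions of real arithmetic.

A uniform interpolant, or cover [11], of a ground formula is its strongest ground consequence which avoids a given set of constants. In verification, covers describe images of sets of states, and they are used repeatedly: a cover is combined with other formulae, tested for satisfiability and projected again. Covers exist for uninterpreted functions, also in combination with linear real arithmetic [6, 7, 11]. Local theory extensions [18] add axioms for the functions while keeping ground satisfiability decidable.

Uniform interpolation in such extensions was studied by Sofronie-Stokkermans [19]. She showed how to eliminate function symbols, and gave sufficient conditions under which the remaining constants can be eliminated as well. Her Example 3 shows that this second step can fail for a monotone function. In her conclusions she points to description logics, where fixpoint operators often express the missing interpolants, and raises the prospect of finite representations for the infinite sets of consequences which occur.

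Enlarging the language is a familiar remedy. One additional symbol gives ground interpolation for arrays [5]. Naming all formulae always gives quantifier elimination (cf. [13]), but it may destroy decidability, and for some logics no decidable extension has interpolation [8]. We therefore ask when a theory has a *repair*: an extension, conservative for ground formulae, in which ground satisfiability is decidable and uniform interpolants are computable.

The closest results in model theory concern model companions. Winkler [20] treats new symbols without axioms. Mutchnik [16] allows a universal constraint on a new predicate, and obtains model companions over base theories without the finite cover property, a class which excludes ordered fields. We know of no earlier criterion for the existence of repairs over arithmetic.

We consider local extensions of the theory of real closed fields by finitely many flat clauses. Our contributions are the following:

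- We prove that such an extension has a repair if and only if it is *tame*, that is, its frontiers lie on hypersurfaces of bounded degree (Theorem 5).
- For tame extensions we construct a repair, over an infinite signature. For all other extensions we show that every conservative extension interprets all finite binary relations, and hence is undecidable.
- We give a syntactic condition which implies tameness, and show that the existence of a repair is preserved under unions with disjoint extension symbols.
- We show that monotone, Lipschitz and convex functions admit no repair, by fixpoint operators or otherwise. For monotone functions this holds already over linear real arithmetic.

The positive direction uses Robinson's finite forcing [1] and an explicit case of the definability of types over the reals [15]. The negative direction uses Simon's distality [17]. It also uses a finite, uniform variant of the arguments by which Hieronymi [12] and Fornasiero, Hieronymi and Miller [10] define the integers in expansions of the real field; related encodings over the integers appear in [14].

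*Structure of the paper.* Section 2 fixes the setting and Section 3 introduces repairs. Section 4 defines tameness and states the main theorem. Its two directions are proved in Sections 5 and 6. Section 7 contains applications, and Section 8 lists what remains open.

## 2 Preliminaries

We assume familiarity with first-order logic and with basic semialgebraic geometry [2, 3]. Single letters often denote tuples.

### 2.1 Real Closed Fields

The base theory $\mathcal T_0$ is the theory of real closed fields in the language of ordered rings. It is decidable and has effective quantifier elimination. First-order statements with real parameters therefore *transfer* between $\mathbb R$ and every real closed field $\mathbb F\supseteq\mathbb R$. An element $x\in\mathbb F$ is *finite* if $|x|$ is bounded by an integer. It is then infinitely close to a unique real number $\operatorname{st}x$.

**Complexity.** A semialgebraic subset of $\mathbb R^m$ has *complexity* $\le N$ if $m\le N$ and it is defined by the signs of at most $N$ polynomials of degree $\le N$. Such sets are coded by real tuples of fixed length, so we can quantify over them. First-order operations, cell decomposition and the parametrization of an $m$-dimensional cell by $(0,1)^m$ can be performed uniformly in the codes, with a computable increase in complexity.

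**Generic points.** Let $X$ be a product of cells, defined over a subfield of $\mathbb R$. A point of $X$ is *generic* over this subfield if its transcendence degree over it is $\dim X$. If such a point lies in a subset of $X$ defined over the subfield, then it lies in the interior of that subset relative to $X$. Generic points are dense in $X$ if the subfield has fewer than $2^{\aleph_0}$ elements.

**Hypersurfaces and types.** A *$D$-hypersurface* in $\mathbb R^m$ is the zero set of a non-zero real polynomial of degree $\le D$. A semialgebraic set with empty interior lies in a $D$-hypersurface, with $D$ computable from its complexity. We write $h=h(m,D)$ for the dimension of the space of polynomials of degree $\le D$ in $m$ variables. Points are in *$D$-general position* if no $h$ of them lie on a $D$-hypersurface.

A subset of $\mathbb F^m$ has *degree* $\le D$ if it is defined by the signs of non-zero polynomials over $\mathbb F$ whose degrees add up to at most $D$. A *$D$-type* assigns a sign to each real polynomial of degree $\le D$, so that any finitely many of these conditions hold at some real point.

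**Lemma 1.** *Let $\mathbb F\supseteq\mathbb R$ be real closed and let $O\subseteq\mathbb F^m$ have degree $\le D$.*

*(a) If $X_1\times\dots\times X_n$ lies in a $D$-hypersurface, where $X_i\subseteq\mathbb R^m$, then so does some $X_i$.*

*(b) There is a $D$-hypersurface $H$ such that, for each finite $z\in O$ with $\operatorname{st}z\notin H$, the set $O$ contains a ball of positive real radius around $\operatorname{st}z$.*

*(c) $O\cap\mathbb R^m$ is defined by the signs of finitely many real polynomials of degree $\le D$.*

*(d) One can compute a semialgebraic set of codes for the $D$-types, such that the sign assigned to a polynomial is a semialgebraic function of the code and the coefficients. For every $D$-type there is a semialgebraic curve $\gamma$ such that each polynomial of degree $\le D$ has the assigned sign at $\gamma(t)$ for all small $t>0$.*

*Proof:* (a) Let $q\ne0$ vanish on the product. If $X_1$ lies in no $D$-hypersurface, all coefficients of $q$ as a polynomial in $x_1$ vanish on $X_2\times\dots\times X_n$. Now use induction.

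(b) Let $q$ be the product of the defining polynomials, divided by a coefficient of largest absolute value, and let $H$ be the zero set of $\operatorname{st}q$. If $\operatorname{st}z\notin H$, then $q$ has no zero on some ball of real radius around $\operatorname{st}z$. This ball contains $z$, and all defining polynomials have constant sign on it.

For (c) and (d) we use that each finite-dimensional real subspace of $\mathbb F$ has a basis of positive elements $u_1,\dots,u_l$ with every $u_{i+1}/u_i$ infinitesimal. To find it, let $u_1$ be the largest absolute value in any basis, and apply induction to the kernel of $u\mapsto\operatorname{st}(u/u_1)$.

(c) Write each defining polynomial as $\sum u_iq_i$ with real polynomials $q_i$. Its sign at a real point $x$ is that of the first non-zero $q_i(x)$.

(d) A code consists of a number $l\ge1$ and a basis $q_1,\dots,q_h$ of the polynomials of degree $\le D$ such that, for all $t>0$, the system
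$$q_l(x)>0,\qquad 0<q_{i+1}(x)<t\,q_i(x)\ \ (i<l),\qquad q_i(x)=0\ \ (i>l)$$
has a real solution. It assigns to $\sum\lambda_iq_i$ the sign of the first non-zero $\lambda_i$ with $i\le l$, and $0$ if there is none. A semialgebraic choice of solutions $\gamma(t)$ gives the curve and shows that this is a $D$-type. Conversely, realize a given $D$-type by a point of some $\mathbb F^m$. A basis $u_1,\dots,u_l$ of the space of values at this point yields a code. □

### 2.2 Local Theory Extensions

Except in Proposition 21, we consider $\mathcal T=\mathcal T_0\cup\mathcal K$, with signature $\Pi$, under the following assumptions.

- **(A1)** The set $\Sigma$ of extension symbols is finite and non-empty, and they have arity $\ge1$. The set $\mathcal K$ consists of finitely many *flat* clauses: all arguments of extension symbols are variables. Every variable of a clause occurs as such an argument.
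- **(A2)** The extension is *local*: a finite set $G$ of ground clauses is $\mathcal T$-satisfiable whenever $\mathcal T_0\cup\mathcal K[G]\cup G$ is satisfiable. Here $\mathcal K[G]$ consists of the instances of $\mathcal K$ whose extension terms all occur in $G$.

Ground formulae may contain additional free constants.

**Entries.** An *entry* is a triple $(f,x,y)$ with $f\in\Sigma$, standing for $f(x)=y$. We code entries as $d$-tuples of field elements, for a fixed $d$. A tuple of length $dk$ is also regarded as the set of its $k$ components.

A set of $d$-tuples over a real closed field is *consistent* if it consists of entries, defines partial functions, and satisfies every instance of $\mathcal K$ in which all extension terms are defined. Fix $r\ge2$ at least as large as the number of extension terms in each clause. A set is consistent if and only if all its subsets of size $\le r$ are. Consistency of a tuple is expressed by a base formula. The *graph* of a model of $\mathcal T$ is the set of entries true in it.

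**Lemma 2.** *(a) If $S$ is a finite consistent set over $\mathbb R$, $f\in\Sigma$ and $x$ is a real argument tuple, then $S\cup\{(f,x,y)\}$ is consistent for some real $y$.*

*(b) A ground formula is $\mathcal T$-satisfiable if and only if it is defined and true in $\mathbb R$ for some finite consistent set and some values of its constants.*

*Proof:* (a) Otherwise let $G$ contain the equations given by $S$, with constants in place of numbers, and a quantifier-free formula saying that no suitable $y$ exists. Then $\mathcal K[G]\cup G$ is satisfiable over $\mathbb R$. By locality $G$ holds in a model of $\mathcal T$, where $y=f(x)$ is suitable. This is a contradiction.

(b) The finitely many entries used in a model transfer to $\mathbb R$. Conversely, by repeated use of (a), a finite consistent set extends to a model on a countable real closed subfield of $\mathbb R$. □

**Remark 1.** Locality is used only through Lemma 2(a). For flat clauses in which no variable occurs in two argument positions, this extension property also implies locality (cf. [18]).

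## 3 Uniform interpolation

**Definition 1 (Uniform interpolant [6, 11]).** Let $\phi(e,c)$ be a ground formula with free constants $e,c$. A ground formula $\psi(c)$ is a *uniform interpolant* of $\phi$ w.r.t. $c$ in a theory $\mathcal U$ if $\phi\models_{\mathcal U}\psi$, and $\psi\models_{\mathcal U}\theta$ for every ground $\theta$ which contains none of the constants $e$ and satisfies $\phi\models_{\mathcal U}\theta$.

This is the elimination of constants which forms step (II) of the method in [19].

**Definition 2 (Repair).** A *conservative extension* of $\mathcal T$ is a theory $\mathcal U\supseteq\mathcal T$, over a recursive signature, in which every $\mathcal T$-satisfiable ground formula is satisfiable. It is a *repair* if there are algorithms which decide satisfiability and compute uniform interpolants in $\mathcal U$, for all ground formulae over the signature of $\mathcal U$.

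**Remark 2.** Fixpoint formalisms are covered by this definition. Consider an effectively given language which contains the ground formulae and is closed under Boolean operations and substitution of terms. Let it be interpreted in a class of models of $\mathcal T$ in which each satisfiable ground formula has a model. Suppose that it has decidable satisfiability and computable uniform interpolants. Name each of its formulae by a new predicate. The first-order theory of the expanded models is then a repair.

**Lemma 3.** *$\mathcal T$ has a repair if and only if it has a conservative extension whose first-order theory is decidable.*

*Proof:* Let $\mathcal U$ be a decidable conservative extension. Add a predicate for every formula, together with its definition. The result is decidable, and the predicate for $\exists e\,\phi(e,c)$ is a uniform interpolant.

Conversely, let $\mathcal T'$ be a repair, and let $\mathcal U$ be the theory of the existentially closed models of the universal part of $\mathcal T'$. It contains $\mathcal T$, which has $\forall\exists$ axioms. A ground formula is $\mathcal U$-satisfiable if and only if it is $\mathcal T'$-satisfiable.

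Let $\psi(c)$ be a uniform interpolant of $\phi(e,c)$. If $\psi(c)$ holds in one of these models, then by Definition 1 and compactness its diagram is $\mathcal T'$-consistent with $\phi(e,c)$. Hence $\mathcal U\models\exists e\,\phi\leftrightarrow\psi$ (cf. [6]). So every sentence is effectively equivalent in $\mathcal U$ to a ground one, and $\mathcal U$ is decidable. □

**Lemma 4.** *Let $\mathcal U$ be a conservative extension of $\mathcal T$ and let $P$ be a consistent set over a real closed field $\mathbb F$. Then $\mathcal U$ has an $\aleph_1$-saturated model which contains $\mathbb F$ and whose graph contains $P$.*

*Proof:* By transfer and Lemma 2(b), every finite part of $P$ and of the diagram of $\mathbb F$ is $\mathcal T$-satisfiable, hence $\mathcal U$-satisfiable. Apply compactness. □

## 4 Tame theory extensions

**Definition 3 (Frontier).** A *pattern* of dimension $m\ge1$ is a family of maps $\pi_a:(0,1)^m\to\mathbb R^{dk}$, $k\ge1$, indexed by real tuples $a$ and defined by one base formula. For $b\in\mathbb R^{dr}$ and a consistent set $P\subseteq\mathbb R^d$ let
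$$F_b=\{x\mid\pi_a(x)\cup b\text{ is inconsistent}\},$$
$$Z(P)=\{x\mid\pi_a(x)\subseteq P\},\qquad Y(P)=\bigcup_{b\in P^r}\operatorname{int}F_b .$$
The *frontier* is $\Gamma(P)=\overline{Z(P)}\cap\overline{Y(P)}$, with closures taken in $(0,1)^m$.

These sets depend on $\pi$ and $a$. The set $Z(P)$ contains the configurations which occur in $P$. The open set $Y(P)$ contains configurations which $P$ excludes. The two sets are disjoint, and we define them in the same way over other real closed fields.

**Definition 4 (Tameness).** A pattern is *tame* if there is a number $D$ such that $\Gamma(P)$ lies in a $D$-hypersurface for all $a$ and all consistent $P\subseteq\mathbb R^d$. The theory $\mathcal T$ is *tame* if every pattern is tame.

The bound $D$ may depend on the pattern. The notion is unrelated to the tame combinations of [7].

**Theorem 5.** *Under assumptions (A1) and (A2) the following are equivalent:*

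1. *$\mathcal T$ is tame.*
2. *$\mathcal T$ has a conservative extension whose first-order theory is decidable.*
3. *$\mathcal T$ has a repair.*

Lemma 3 shows that (2) and (3) are equivalent. The other implications are Theorems 12 and 18.

**Example 1.** Let $\mathcal K$ say that a unary function $f$ is monotone, strictly monotone, 1-Lipschitz or convex. Each of these extensions is local, by piecewise linear interpolation. Take
$$\pi(x_1,x_2)=(f,x_1,x_2),\qquad P=\{(f,t,e^t/3)\mid0<t<1\}.$$
The set $P$ is consistent in all four cases, and $Z(P)$ is the graph of $e^t/3$. Each point of this graph is in the closure of an excluded open set above it: a quadrant, a cone, or the region above a chord. So $\Gamma(P)$ contains a curve which is not algebraic. None of the four theories has a repair.

Two lemmas are needed for both directions. Call a non-empty consistent set $P\subseteq\mathbb R^d$ *full* if $Z(P)\cup Y(P)$ is dense in $(0,1)^m$ for all $\pi$ and $a$. If $P$ is full, every connected set which meets both $\overline{Z(P)}$ and $\overline{Y(P)}$ meets $\Gamma(P)$. A full set need not define total functions.

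**Lemma 6.** *Every countable consistent set over $\mathbb R$ is contained in a full set.*

*Proof:* By Lemma 2(a) we may assume that the set is non-empty. Enumerate, in order type $2^{\aleph_0}$, all triples of a pattern, a parameter $a$ and a rational open box in the domain. At each stage the current set $P'$ has fewer than $2^{\aleph_0}$ elements. Choose $x$ in the box, generic over $a$ and $P'$. If $P'\cup\pi_a(x)$ is consistent, add $\pi_a(x)$. Otherwise $x\in F_b$ for some $b\in(P')^r$, and $x\in\operatorname{int}F_b$ by genericity. □

Let $\Phi_n(a)$ be the set of all $(x_1,\dots,x_n)\in(0,1)^{mn}$ with the following property: for every $\delta>0$ there is a finite consistent $S$ such that both $Z(S)$ and $Y(S)$ have points within distance $\delta$ of each $x_i$. Since $n(k+r)$ entries suffice for $S$, these sets are defined by a base formula.

**Lemma 7.** *A pattern is tame if and only if there is an $n$ such that $\Phi_n(a)$ has empty interior for all $a$. For tame patterns a bound $D$ can be computed.*

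*Proof:* We always have $\Gamma(P)^n\subseteq\Phi_n(a)$. If all $\Phi_n(a)$ have empty interior, they lie in $D$-hypersurfaces for a computable $D$. By Lemma 1(a), so does $\Gamma(P)$.

Conversely, let $D$ witness tameness and let $n=h(m,D)$. If $\Phi_n(a)$ has an interior point, it contains a tuple $(x_1,\dots,x_n)$ in $D$-general position. General position persists when the points move within small balls around the $x_i$. Choose $S$ such that $Z(S)$ and $Y(S)$ meet all these balls, and a full $P\supseteq S$. Then $\Gamma(P)$ meets all the balls, a contradiction.

The condition on $n$ is decidable, so a suitable $n$ can be found by search. □

## 5 Constructing a repair

In this section $\mathcal T$ is tame and all entries are real. We show that the theory of the generic models of $\mathcal T$ is decidable. The difficulty is that the number of entries needed to force a formula may be unbounded. We replace such sets of entries by boundedly many cells in which entries are dense.

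### 5.1 Clouds

The first lemma resembles the existence of an o-minimal open core [9], with effective bounds.

**Lemma 8.** *From $N$ one can compute $N'$ such that the following holds for every full $P$. Each $X\subseteq\mathbb R^{dk}$ of complexity $\le N$ has a partition into at most $N'$ cells of complexity $\le N'$, each of which is disjoint from $P^k$ or meets $P^k$ in a dense subset.*

*Proof:* We use induction on $m=\dim X$. We may assume that $X$ is a cell and $m\ge1$. Parametrize it by a homeomorphism $\pi_a$, taken from finitely many patterns computable from $N$. By Lemma 7, $\Gamma(P)$ lies in a hypersurface $H$ of computable degree.

Decompose $(0,1)^m$ into cells compatible with $H$. Each open cell is connected and misses $\Gamma(P)$. So it is contained in $\overline{Z(P)}$ or disjoint from it. Apply the induction hypothesis to the images of the other cells. □

**Definition 5.** A *cloud* $C$ is a finite set of cells, each in some $\mathbb R^{dk}$. It has complexity $\le N$ if it consists of at most $N$ cells of complexity $\le N$.

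A set $P$ *realizes* $C$ if $P^k\cap X$ is dense in $X$ for all $X\in C$.

A finite set $S$ *clashes* with $C$ if there are $X_1,\dots,X_l\in C$, with $1\le l\le r$ and repetitions allowed, such that
$$\{(x_1,\dots,x_l)\in X_1\times\dots\times X_l\mid S\cup x_1\cup\dots\cup x_l\text{ is inconsistent}\}$$
has non-empty interior in $X_1\times\dots\times X_l$.

A finite union of semialgebraic sets has an interior point only if one of them has. So a non-empty $S$ clashes with $C$ if and only if some $b\in S^r$ does. For clouds of bounded complexity, this is a semialgebraic relation between $b$ and the code of $C$.

**Lemma 9.** *A finite consistent set $S$ is contained in a consistent set realizing $C$ if and only if $S$ does not clash with $C$.*

*Proof:* Suppose that a consistent $P\supseteq S$ realizes $C$. The tuples from $P$ are dense in each product of cells, so there is no clash.

Conversely, suppose there is no clash. For each $X\in C$ and each rational open box meeting $X$, choose a point of $X$ in this box, generic over $S$, the code of $C$ and all earlier choices. If the union with $S$ were inconsistent, then so would be $S\cup x_1\cup\dots\cup x_l$ for some $l\le r$ of the chosen points. These form a generic point of the product of their cells, which gives a clash. □

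Let $G\subseteq\mathbb R^n\times\mathbb R^{dr}$ be semialgebraic, with fibres $G_b\subseteq\mathbb R^n$. A cloud $C$ *catches* $\xi\in\mathbb R^n$ if it has a cell $X\subseteq\mathbb R^{dr}$ in which $\{b\in X\mid\xi\in G_b\}$ has non-empty interior. If $P$ realizes such a cloud, then $\xi\in G_b$ for some $b\in P^r$.

**Lemma 10.** *From $N$ one can compute $N'$ with the following property. Let $P$ be full, let $G$ and $W\subseteq\mathbb R^n$ have complexity $\le N$, and let $W$ be covered by finitely many fibres $G_b$ with $b\in P^r$. Then $P$ realizes a cloud of complexity $\le N'$ which catches every point of $W$.*

*Proof:* We use induction on $e=\dim W$. The case $W=\emptyset$ is trivial.

We build a cloud $C_0$ in rounds, starting with $B=\mathbb R^{dr}$. In each round, partition $B$ by Lemma 8 and add to $C_0$ the cells $X$ in which $P^r$ is dense. For each of these cells, let $W_X$ be the set of points of $W$ not caught by $\{X\}$, and let
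$$X'=\{b\in X\mid\dim(W_X\cap G_b)=e\}.$$
The set $G\cap(W_X\times X)$ has dimension less than $e+\dim X$, because its fibres over $W_X$ have dimension less than $\dim X$. Hence $\dim X'<\dim X$. The union of the sets $X'$ is the set $B$ of the next round. After at most $dr+1$ rounds $B$ is empty.

The cloud $C_0$ is realized by $P$ and has computably bounded complexity. Let $W_0\subseteq W$ be the set of points which it does not catch. Every $b\in P^r$ lies in $X\setminus X'$ for some $X\in C_0$, so $\dim(W_0\cap G_b)<e$. Finitely many of these sets cover $W_0$, so $\dim W_0<e$. Apply the induction hypothesis to $W_0$ and take the union of the two clouds. □

### 5.2 Forcing

We write $\Pi$-formulae using $\wedge,\neg,\exists$, base atoms, and atoms $f(x)\approx y$ in variables. Forcing is defined for finite consistent sets $S$ and formulae with real parameters:

- $S$ forces a base atom if the atom is true.
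- $S\Vdash f(x)\approx y$ if $(f,x,y)\in S$.
- $S\Vdash\phi\wedge\psi$ if $S\Vdash\phi$ and $S\Vdash\psi$.
- $S\Vdash\exists x\,\phi(x)$ if $S\Vdash\phi(c)$ for some real $c$.
- $S\Vdash\neg\phi$ if no finite consistent $S'\supseteq S$ forces $\phi$.

Forcing is preserved when $S$ grows. For an arbitrary consistent $P$, we write $P\Vdash\phi$ if a finite subset of $P$ forces $\phi$.

**Proposition 11.** *For every $\Pi$-formula $\phi$ one can compute a number $N$ and a base formula $R_\phi(C,c)$, where $C$ ranges over codes of clouds of complexity $\le N$, such that:*

*(a) If $R_\phi(C,c)$ holds and a consistent $P$ realizes $C$, then $P\Vdash\phi(c)$.*

*(b) If $P$ is full and $P\Vdash\phi(c)$, then $P$ realizes some $C$ with $R_\phi(C,c)$.*

*Proof:* We use induction on $\phi$. For a base atom, $R_\phi$ says that the atom is true. For $f(x)\approx y$ it says that $C$ contains the cell $\{(f,x,y)\}$. For a conjunction it says that $C$ is the union of two clouds satisfying the respective relations. For $\exists x\,\phi$ we take $\exists x\,R_\phi$.

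It remains to treat $\neg\phi$. Let $W=\{C'\mid R_\phi(C',c)\}$.

**Claim.** A finite consistent $S$ forces $\neg\phi(c)$ if and only if $S$ clashes with every $C'\in W$.

If $S$ does not clash with some $C'\in W$, then by Lemma 9 and (a) some finite consistent extension of $S$ forces $\phi(c)$. Conversely, let $S'\supseteq S$ force $\phi(c)$, and let $P\supseteq S'$ be full. By (b), $P$ realizes some $C'\in W$. By Lemma 9, $S$ does not clash with $C'$. This proves the claim.

Let $G_b$ be the set of codes of clouds, within the complexity bound for $\phi$, with which $b$ clashes. By the claim, a non-empty $S$ forces $\neg\phi(c)$ exactly when the sets $G_b$, $b\in S^r$, cover $W$.

Let $D$ bound the degrees in quantifier-free definitions of $W$ and of all $G_b$. Let $\widehat W$ and $\widehat G_b$ be the sets of codes of the $D$-types which satisfy these definitions. By Lemma 1(d) they are semialgebraic, uniformly in $c$ and $b$. By compactness, the following are equivalent for any set $B$ of tuples $b$:

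- finitely many $G_b$ with $b\in B$ cover $W$;
- finitely many $\widehat G_b$ with $b\in B$ cover $\widehat W$;
- the sets $\widehat G_b$ with $b\in B$ cover $\widehat W$.

Compute $N'$ by Lemma 10 for $\widehat W$ and $\widehat G$. Let $R_{\neg\phi}(C,c)$ say that $C$ has complexity $\le N'$ and catches every point of $\widehat W$.

If $P$ realizes such a cloud, the sets $\widehat G_b$, $b\in P^r$, cover $\widehat W$. So a finite subset of $P$ clashes with every member of $W$, which gives (a). If a full $P$ forces $\neg\phi(c)$, finitely many of these sets cover $\widehat W$, and Lemma 10 gives (b). □

**Theorem 12.** *If $\mathcal T$ is tame, it has a decidable conservative extension.*

*Proof:* Call a model $\mathcal M$ of $\mathcal T$ on a countable real closed subfield of $\mathbb R$ *generic* if the formulae with parameters in $\mathcal M$ which are true in it are exactly those forced by its graph.

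Every finite consistent $S$ and every finite set of reals lie in a generic model. To see this, build a chain $S=S_0\subseteq S_1\subseteq\dots$ of finite consistent sets, together with a countable real closed field $M$ containing their coordinates and the given reals. The usual enumeration of tasks ensures the following for all parameters from $M$:

1. For every $\phi$, some $S_i$ forces $\phi$ or $\neg\phi$.
2. If $S_i$ forces $\exists x\,\phi$, then $M$ contains a witness.
3. Every extension symbol receives a value at every argument. This uses Lemma 2(a).

Then $\bigcup S_i$ is the graph of a model on $M$. Induction on formulae shows that this model is generic, using (1) for negation and (2) for the quantifier.

Let $\mathcal U$ be the theory of all generic models. By Lemma 2(b) it is a conservative extension of $\mathcal T$. A sentence $\phi$ holds in some generic model if and only if some finite consistent set forces it. By Proposition 11 and Lemmas 6 and 9, this holds if and only if $R_\phi(C)$ holds for some $C$ with which the empty set does not clash. The last condition is a computable sentence about real closed fields. □

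## 6 Extensions without a repair

We now show that, if $\mathcal T$ is not tame, every conservative extension $\mathcal U$ is undecidable. Lemma 4 lets us prescribe entries in a model of $\mathcal U$, but we have no control over its other entries. We will define a set whose standard part is finite in all such models and is nevertheless close to being dense. Any such set suffices to encode finite structures.

### 6.1 Moving Frontier Points

Fix a pattern $\pi$ of dimension $m$. A *block* over a real closed field is a tuple $(a,\delta,z,w,b)$ with $z,w\in(0,1)^m$, $|z-w|<\delta$ and $w\in\operatorname{int}F_b$. Its entries are those of $\pi_a(z)\cup b$. Blocks are *compatible* if they have the same $(a,\delta)$ and their entries together are consistent. Compatibility can be checked on $r$ blocks at a time.

For a set $\Delta$ of base formulae, a sequence is *$\Delta$-indiscernible* if each formula in $\Delta$ has the same truth value on all increasing tuples from the sequence. We write concatenation as juxtaposition. We use the following property of real closed fields [17, Lemma 2.7 and Corollary 2.30].

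**Distality.** Let $A$ and $B$ be infinite sequences of tuples without endpoints, and let $u$ be a tuple. If $AuB$ is indiscernible and $AB$ is indiscernible over a set, then $AuB$ is indiscernible over that set.

**Lemma 13.** *There are a number $\ell$ and a finite set $\Delta$ such that the following holds in every real closed field. Let $A_1B_1\cdots A_nB_n$ be a $\Delta$-indiscernible sequence of compatible blocks, with $|A_j|=|B_j|=\ell$. Let $M_1,\dots,M_n$ be finite sequences of blocks such that each $A_jM_jB_j$ is $\Delta$-indiscernible. Then the blocks of $M_1\cdots M_n$ are compatible, with the same $(a,\delta)$ as those of $A_1$.*

*Proof:* It is enough to consider $n\le r$ and $1\le|M_j|\le r$. If no $\ell$ and $\Delta$ work, compactness gives a counterexample in which all $A_j,B_j$ have order type $\mathbb Z$ and indiscernibility holds for all formulae.

Let $N_j$ be an increasing tuple from $A_j$ of length $|M_j|$, and let $E_j=A_{j+1}B_{j+1}\cdots A_nB_n$. We show by induction that $M_1\cdots M_j$ and $N_1\cdots N_j$ have the same type over $E_j$.

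By the statement for $j-1$, the sequence $A_jB_j$ is indiscernible over $M_1\cdots M_{j-1}E_j$. Cut $A_j$ and $B_j$ into consecutive tuples of length $|M_j|$ and apply distality. It follows that $M_j$ and $N_j$ have the same type over $M_1\cdots M_{j-1}E_j$. Together with the statement for $j-1$, this gives the statement for $j$.

For $j=n$ we obtain compatibility. The values of $(a,\delta)$ agree because each $A_jM_jB_j$ is indiscernible. This is a contradiction. □

The number $\ell$ does not depend on the lengths of the $M_j$. This gives the dimension bound in the next lemma.

**Lemma 14.** *Suppose that $\pi$ is not tame. There is a number $s$ such that, for every $\kappa\ge1$, some compact semialgebraic set $V\subseteq\mathbb R^{m\kappa}$ with $\dim V\le s$ has the following property. For every $n$ there is a real $a$ such that $V^n$ meets the interior of $\Phi_{n\kappa}(a)$.*

*Proof:* Let $s$ be the number of coordinates of $2\ell$ blocks. For a pair $e=(A,B)$ of sequences of length $\ell$, let $O(e)$ consist of the tuples of $z$-components of all sequences $M$ of $\kappa$ blocks for which $AMB$ is $\Delta$-indiscernible. These sets have degree $\le D$ for some $D$ independent of $e$.

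Whenever $O(e)$ has an interior point, let $g(e)$ be the centre of a ball in $O(e)$ whose radius is at least half the supremum of such radii. We can take $g$ semialgebraic. Let $V$ be the closure of the set of values of $g$ over $\mathbb R$. Then $\dim V\le s$.

Fix $n$ and let $N$ be large. By Lemma 7, some $\Phi_N(a)$ has an interior point, so it contains a tuple $(x_1,\dots,x_N)$ in $D$-general position. Let $\mathbb F\supseteq\mathbb R$ be real closed with an infinitesimal $\delta>0$. By transfer there are compatible blocks $(a,\delta,z_i,w_i,b_i)$ over $\mathbb F$ with $\operatorname{st}z_i=x_i$. By Ramsey's theorem, if $N$ is large enough, they have a $\Delta$-indiscernible subsequence
$$A_1M_1B_1\cdots A_nM_nB_n,\qquad|A_j|=|B_j|=\ell,\quad|M_j|=\kappa\,h(m,D).$$

Let $e_j=(A_j,B_j)$, and let $H$ be given by Lemma 1(b) for $O(e_j)$. Divide $M_j$ into $\kappa$ consecutive groups of $h(m,D)$ blocks. Choosing one block from each group gives a point of $O(e_j)$. By general position and Lemma 1(a), the standard part of some such point is not in $H$. So $O(e_j)$ contains a ball of positive real radius. It therefore contains one around $c_j=\operatorname{st}g(e_j)$, and $c_j\in V$.

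Every real tuple near $(c_1,\dots,c_n)$ thus lies in $\prod_jO(e_j)$. By Lemma 13, it consists of the $z$-components of compatible blocks with parameter $a$ and infinitesimal $\delta$. By transfer it belongs to $\Phi_{n\kappa}(a)$. □

**Lemma 15.** *Suppose that all patterns of dimension 1 are tame. For every pattern $\pi$ there is a number $D$ with the following property. For every real $a$ and every consistent set $P$ over a real closed field $\mathbb F\supseteq\mathbb R$, the set $\operatorname{st}Z(P)\cap\operatorname{st}Y(P)$ is covered by finitely many $D$-hypersurfaces.*

*Proof:* For sequences $A,B$ of length $\ell$, consider the blocks $\beta$ for which $A\beta B$ is $\Delta$-indiscernible. Let $O^z(A,B)$ and $O^w(A,B)$ be the sets of their $z$-components and $w$-components. Let $D$ bound the degrees of all these sets.

Suppose that the conclusion fails. Then $\operatorname{st}Z(P)\cap\operatorname{st}Y(P)$ contains an infinite sequence $x_1,x_2,\dots$ in $D$-general position. Indeed, choose a $D$-hypersurface through each set of fewer than $h$ earlier points, and take the next point outside all of them.

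There are compatible blocks $\beta_i$, with entries in $P$ and $\delta=m+1$, such that $\operatorname{st}z_i=\operatorname{st}w_i=x_i$. By Ramsey's theorem we may assume that they form a $\Delta$-indiscernible sequence. Fix a non-principal ultrafilter on $\mathbb N$. The signs at almost all $x_i$ form a $D$-type. Let $\gamma$ be a curve for this type as in Lemma 1(d).

**Claim.** Let $O$ be $O^z$ or $O^w$, and let $A$ be a segment of the sequence of length $\ell$. For every sufficiently small real $t>0$ there is a later segment $B$ with $\gamma(t)\in O(A,B)$.

Let $B_i$ be the segment of length $\ell$ starting at $\beta_i$. By Lemma 1(b) and general position, $O(A,B_i)$ omits fewer than $h$ of the points $x_j$ with $\beta_j$ between $A$ and $B_i$. Hence
$$O_\infty=\{x\in\mathbb R^m\mid x\in O(A,B_i)\text{ for almost all }i\}$$
contains all but finitely many $x_j$. Moreover, $O_\infty$ is the set of real points of a set of degree $\le D$ over the ultrapower of $\mathbb F$. By Lemma 1(c) and the choice of $\gamma$, it contains $\gamma(t)$ for all small $t$. This proves the claim.

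After restricting and rescaling the parameter, $\gamma$ is a continuous map from $(0,1)$ to $(0,1)^m$. For any $n$, the claim gives successive segments $A_1,B_1,\dots,A_n,B_n$ and reals $t_1>\dots>t_n$ such that $\gamma(t_j)\in O^z(A_j,B_j)$ for odd $j$ and $\gamma(t_j)\in O^w(A_j,B_j)$ for even $j$. By Lemma 13 and transfer, there is a finite consistent $S$ over $\mathbb R$ with $\gamma(t_j)\in Z(S)$ for odd $j$ and $\gamma(t_j)\in Y(S)$ for even $j$.

Consider the pattern $\pi_a\circ\gamma$ of dimension 1, with the real parameters of $\gamma$ added to $a$. Since $\gamma$ is continuous, the $t_j$ lie alternately in its sets $Z(S)$ and $Y(S)$. For a full set containing $S$, its frontier has at least $\lfloor n/2\rfloor$ points. As $n$ is arbitrary, this pattern is not tame, a contradiction. □

### 6.2 Defining Finite Dense Sets

A set $E\subseteq\mathbb R$ is *$\varepsilon$-dense* if it meets every closed subinterval of $[0,1]$ of length $\varepsilon$. A subset of a real closed field $\mathbb F\supseteq\mathbb R$ *represents* $E$ if its elements are finite and $E$ is the set of their standard parts.

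**Proposition 16.** *If $\mathcal T$ is not tame, there is a $\Pi$-formula $\eta(t,y)$ with the following property. For every conservative extension $\mathcal U$ and every $\varepsilon>0$, some model of $\mathcal U$ containing $\mathbb R$ has parameters $y$ for which the set defined by $\eta$ represents a finite $\varepsilon$-dense set.*

*Proof:* Choose a pattern $\pi$ which is not tame, of dimension $m=1$ if possible. Apply Lemma 14 with $\kappa=s+2$. Since $\dim V<m\kappa$, some non-zero real polynomial $p$ vanishes on $V$. These choices do not depend on $\varepsilon$.

Let $n>3/\varepsilon$. There are a real $a$, points $c_1,\dots,c_n\in V$ and open balls $U_j$ around $c_j$ with
$$U_1\times\dots\times U_n\subseteq\Phi_{n\kappa}(a).$$
If $P$ is the graph of a model, the sets $Z(P)$ and $Y(P)$ are defined in it by fixed $\Pi$-formulae with parameter $a$.

*Case 1: $m=1$.* The polynomial $p$ vanishes at $c_j$, but not on all of $U_j$. So for a small real $\tau>0$ there are $y_j\in U_j$ with $p(y_j)^2/\tau=j/n$. Choose a real $\delta>0$ such that moving the coordinates of $y_j$ by at most $\delta$ changes this value by less than $1/n$.

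Choose a finite consistent $S$ over $\mathbb R$ with points $z\in Z(S)$ and $w\in Y(S)$ within $\delta$ of each coordinate of each $y_j$. Take a model for $S$ by Lemma 4, with graph $P$. The set $Z^*=\operatorname{st}Z(P)$ is closed by saturation. It contains each $z$ and misses a neighbourhood of each $w$.

For each pair $z,w$, let $t$ be the point of $Z^*$ between $z$ and $w$ which is closest to $w$. It is within $\delta$ of the given coordinate, and it is an endpoint of an open interval disjoint from $Z^*$. Let $\rho>0$ be real, with $2\rho$ smaller than the lengths of these finitely many intervals. Put
$$\Lambda=\{u\in Z(P)\mid Z(P)\text{ misses }(u+\iota,u+\rho)\text{ or misses }(u-\rho,u-\iota)\}.$$
For each $t$, fix an element of $Z(P)$ with standard part $t$. These elements belong to $\Lambda$ for every real $\iota>0$. By saturation they do so for some infinitesimal $\iota>0$, which we fix.

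For either alternative in the definition of $\Lambda$, distinct standard parts are at least $\rho$ apart. So $\operatorname{st}\Lambda$ is finite. The set $\{p(u)^2/\tau\mid u\in\Lambda^\kappa\}$ therefore represents a finite set with a point within $1/n$ of each $j/n$.

*Case 2: all patterns of dimension 1 are tame.* Take $D$ from Lemma 15 and put $\lambda=\kappa\,h(m,D)+1$. For a polynomial map $Q:\mathbb R^{m\kappa+1}\to\mathbb R^{m\kappa}$ of degree $\le\lambda$, define
$$g_Q(c,v)=c+v\,Q(c,v)\qquad\text{for }(c,v)\in V\times(0,1].$$
Call $Q$ *good* if, for all $D$-hypersurfaces $H_1,\dots,H_\kappa\subseteq\mathbb R^m$, fewer than $\lambda$ pairs $(c,v)$ are mapped into $H_1\times\dots\times H_\kappa$.

The maps which are not good form a semialgebraic set of positive codimension. Indeed, fix $\lambda$ distinct pairs and $\kappa$ hypersurfaces. By polynomial interpolation, evaluation of $g_Q$ at these pairs is a surjective affine function of $Q$. So the maps sending all these pairs into $\prod H_i$ have codimension at least $\kappa\lambda$. The pairs and hypersurfaces range over a set of dimension at most
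$$(s+1)\lambda+\kappa\,h(m,D)=\kappa\lambda-1 .$$

We can therefore choose a good $Q$, with small coefficients, such that $g_Q(c_j,v)\in U_j$ for $0<v\le1$ and $p(g_Q(c_j,1))\ne0$ for all $j$. As $v\to0$, the value $p(g_Q(c_j,v))$ tends to $0$. So for a small real $\tau>0$ there are $v_j\in(0,1]$ with
$$p(g_Q(c_j,v_j))^2/\tau=j/n .$$

The tuples $g_Q(c_j,v_j)$ together form a point of $\Phi_{n\kappa}(a)$. By transfer and Lemma 4 there are a model of $\mathcal U$ containing $\mathbb R$, with graph $P$, and an infinitesimal $\delta$ such that $Z(P)$ and $Y(P)$ have points within $\delta$ of all $n\kappa$ components.

In this model, let $\Lambda$ consist of the pairs $(c,v)$ with $c\in V$ and $\min_jv_j\le v\le1$ such that $Z(P)$ and $Y(P)$ both have points within $\delta$ of each of the $\kappa$ components of $g_Q(c,v)$. It contains every $(c_j,v_j)$. The set $\operatorname{st}\Lambda$ lies in $V\times(0,1]$, and $g_Q$ maps it into $(\operatorname{st}Z(P)\cap\operatorname{st}Y(P))^\kappa$. It is finite by Lemma 15, since $Q$ is good. Thus $\{p(g_Q(u))^2/\tau\mid u\in\Lambda\}$ represents a finite set containing every $j/n$.

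In both cases only the parameters of the definition, including the coefficients of $Q$, depend on $\varepsilon$ and $\mathcal U$. □

### 6.3 Interpreting Finite Structures

An *$E$-formula* is a first-order formula whose variables range over a finite set $E\subseteq\mathbb R$ and whose atoms are $q>0$, where $q$ is an integer polynomial in these variables and in real parameters.

**Lemma 17.** *There are three fixed $E$-formulae with the following property. For every finite non-empty structure $\mathcal G$ with one binary relation there is an $\varepsilon>0$ such that, for every finite $\varepsilon$-dense $E$ and suitable real parameters, the formulae define a set, a binary relation on it and a congruence whose quotient is isomorphic to $\mathcal G$.*

*Proof:* Let $\mathcal G$ have universe $\{1,\dots,N\}$ and put $n=N^2$. A *gap* of a finite set is an interval between two consecutive elements. The integer $j$ chosen below tends to infinity as $\varepsilon\to0$. All estimates assume that $j$ is large in terms of $N$.

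**Step 1: A separated set with many points.** The gaps of $E$ inside $[0,1]$ have length at most $\varepsilon$ and total length at least $1/2$. Since $\sum j^{-2}$ converges, there is a $j$ with $2^j>1/\varepsilon$ such that at least $2^j/j^2$ of them have length in $(2^{-j},2^{1-j}]$. Multiply their left endpoints by $2^j$. This gives a set $U'\subseteq[0,2^j)$ whose points are at least 1 apart.

Let $k\le2^j$ be a power of two. Call $v\in U'$ *bad for $k$* if $|U'\cap[v,v+k]|<k^{3/4}$. An interval of length $k$ contains fewer than $k^{3/4}$ bad points, as its leftmost bad point shows. So at most $2^jk^{-1/4}$ points are bad for $k$. Summing over the powers of two in $[j^9,2^j]$ gives at most $7\cdot2^jj^{-9/4}<|U'|$ points.

Choose $v_0\in U'$ which is bad for none of these $k$, and let $U=(U'-v_0)\cap[0,\infty)$. Then
$$|U\cap[0,k]|\ge k^{3/4}/2\qquad\text{for all real }k\in[j^{10},2^j].$$

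**Step 2: Dense sets of controlled size.** For these $k$ let
$$W_k=\Big\{\frac{u_1-u_2}{u_3-u_4}\ \Big|\ u_1,\dots,u_4\in U\cap[0,k],\ u_3\ne u_4\Big\}.$$
Then $|W_k|\le k^5$. Let $\theta\in[0,1]$. There are at least $k^{3/2}/4$ pairs $u,u'\in U\cap[0,k]$, and $u+\theta u'\in[0,2k]$ for each of them. Two different pairs therefore give values at distance at most $9k^{-1/2}<1$. Their second components differ, hence differ by at least 1. So $\theta$ is within $9k^{-1/2}$ of $W_k$. Together with $|W_k|\le k^5$ this gives:

(∗) Every subinterval of $[0,1]$ of length at least $k^{-1/3}$ contains a gap of $W_k$ of length at least $k^{-6}$.

**Step 3: A rapidly increasing sequence.** For a real parameter $\alpha$ let
$$T_\alpha=\{k\in U\mid k\ge j^{10},\ \operatorname{dist}(\alpha,W_k)\le k^{-7}\}.$$
Put $\sigma_0=j^{10}$ and $\sigma_{i+1}=\sigma_i^{6000}$, so that $\sigma_n\le2^j$. We construct closed intervals $[0,1]=I_0\supseteq\dots\supseteq I_n$, with $I_i$ of length at least $\sigma_i^{-1/3}$, such that for $\alpha\in I_{i+1}$ the set $T_\alpha$ meets $[\sigma_i,\sigma_i^2]$ and misses $[\sigma_i^{15},\sigma_i^{300}]$.

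Let $I_i$ be given and write $\sigma=\sigma_i$. By Step 1 there is a $k\in U\cap[\sigma,\sigma^2]$. By (∗), $I_i$ contains an interval $I'$ of length $k^{-7}\ge\sigma^{-14}$ with an endpoint in $W_k$. For $\alpha\in I'$ we have $k\in T_\alpha$.

The values of $\alpha$ for which $T_\alpha$ meets $[\sigma^{15},\sigma^{300}]$ form a union of at most $\sigma^{1800}$ intervals. Their total length is at most
$$\sum_{k'\in U,\ k'\ge\sigma^{15}}2(k')^{-2}\le4\sigma^{-15}.$$
So $I'$ has a closed subinterval $I_{i+1}$ of length $\sigma^{-2000}=\sigma_{i+1}^{-1/3}$ which avoids them.

Fix $\alpha\in I_n$, and consider the $k\in T_\alpha$ such that $T_\alpha$ misses $(k,k^{20}]$. For each $i<n$, the largest element of $T_\alpha$ below $\sigma_i^{15}$ is of this kind. Let $k_1<\dots<k_n$ be the first $n$ such elements. They satisfy $k_{i+1}>k_i^{20}$, and they form a definable set when $k_n$ is used as a parameter.

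**Step 4: Labels.** If $\beta$ lies in the gap $(w,w')$ of $W_k$, let $L_\beta(k)=(\beta-w)/(w'-w)$. Put $\rho=1/(5(N+1))$. For any $\theta_1,\dots,\theta_n\in(\rho,1-\rho)$ there is a $\beta$ with $|L_\beta(k_i)-\theta_i|\le\rho$ for all $i$.

Indeed, suppose that $\beta$ has been confined to an interval of length at least $k_i^{-1/3}$. By (∗) this interval contains a gap of $W_{k_i}$ of length at least $k_i^{-6}$. The points of this gap which satisfy the $i$-th condition form an interval of length at least $2\rho k_i^{-6}\ge k_{i+1}^{-1/3}$, so we can continue.

**Step 5: The interpretation.** List all pairs of elements of $\mathcal G$ as $(u_i,u_i')$, $1\le i\le n$. By Step 4 choose three labellings $L_1,L_2,L_3$. At $k_i$, the first approximates $u_i/(N+1)$ and the second $u_i'/(N+1)$. The third approximates $3/4$ if the pair is in the relation, and $1/4$ otherwise.

Write $x\sim x'$ for $|x-x'|<1/(2(N+1))$. The domain is $\{k_1,\dots,k_n\}$, and the congruence is $L_1(k)\sim L_1(k')$. Elements $k,k'$ are related if some $k''$ in the domain satisfies
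$$L_1(k'')\sim L_1(k),\qquad L_2(k'')\sim L_1(k'),\qquad L_3(k'')>1/2 .$$
The quotient is isomorphic to $\mathcal G$.

Elements of $U$ are given by elements of $E$, and elements of $W_k$ by quadruples. After clearing denominators, all definitions are $E$-formulae with the parameters $2^j$, $j^{10}$, $v_0$, $\alpha$, $k_n$, $N$ and the three values of $\beta$. □

**Theorem 18.** *If $\mathcal T$ is not tame, every conservative extension $\mathcal U$ of $\mathcal T$ is undecidable.*

*Proof:* Translate the formulae of Lemma 17 into $\Pi$-formulae as follows. Let the variables range over the set defined by $\eta$, and replace each atom $q>0$ by $q>\mu$, for a new parameter $\mu$.

Suppose that $\eta$ represents the finite set $E$. Choose a real $\mu>0$ smaller than all positive values of the polynomials $q$ on tuples from $E$. By induction on formulae, a translated formula holds of a tuple if and only if the original holds of its standard part. By Proposition 16 and Lemma 17, one interpretation with parameters therefore produces every finite $\mathcal G$ in some model of $\mathcal U$.

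For a sentence $\sigma$ about one binary relation, let $\sigma^\#$ say that for some parameters the interpretation defines a non-empty quotient structure satisfying $\sigma$. If $\sigma$ has a finite model, then $\sigma^\#$ is consistent with $\mathcal U$. If $\sigma$ has no model, then $\sigma^\#$ has none.

By Trakhtenbrot's inseparability theorem, no recursive set contains all sentences of the first kind and none of the second, already for one binary relation [4]. So $\mathcal U$ is undecidable. □

This completes the proof of Theorem 5.

## 7 Applications

In a clause, replace each extension term by a variable for its value. Call a literal *unary* if it uses only the arguments and the value of one extension term. An inequality which is not unary is *linking*. Monotonicity has two linking inequalities, $x\le y$ and $f(x)\le f(y)$.

**Proposition 19.** *Suppose that every clause of $\mathcal K$ contains at most one linking inequality, and that this inequality is linear. Equations, disequations and unary literals may be arbitrary. Then $\mathcal T$ has a repair.*

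*Proof:* An inconsistency is witnessed by one of finitely many conjunctions of conditions on entries. Each conjunction consists of conditions on single entries, equations, disequations and at most one linear inequality. Shared variables and violations of functionality are also of this form.

Fix $\pi$, $a$ and $P$. In this proof, "bounded" means bounded in terms of $\pi$ and $\mathcal K$. Outside a hypersurface of bounded degree, $(0,1)^m$ is a union of boundedly many connected open sets $U$ of bounded complexity, on which $\pi_a$ is analytic and the conditions on single entries have constant truth values.

Write $F_b=\bigcup_\nu G_{\nu,b}$. Here $\nu$ selects a conjunction and assigns its entries to components of $\pi_a(x)$ or of $b$. Let $Y_\nu=U\cap\bigcup_{b\in P^r}\operatorname{int}G_{\nu,b}$. Inside $U$, the frontier is contained in the union of the sets $\overline{Z(P)}\cap\overline{Y_\nu}$. It suffices to treat one $U$ and one $\nu$ with $Y_\nu\ne\emptyset$.

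Consider the $b\in P^r$ for which $G_{\nu,b}$ has an interior point in $U$. By analyticity, the equations hold throughout $U$. The disequations hold outside a hypersurface $H_b$ of bounded degree. The inequality reads $u(x)>c_b$ or $u(x)\ge c_b$, where $u$ is analytic and independent of $b$.

If there is no inequality, or $u$ is constant, then $Z(P)\cap U\subseteq H_b$ and we are done. Otherwise $Z(P)\cap U\cap\{u>c_b\}\subseteq H_b$ for each such $b$. These sets form a chain, and the space of polynomials of bounded degree is finite-dimensional. So their union lies in one hypersurface $H$ of bounded degree. With $c=\inf c_b$ we obtain
$$U\cap\overline{Z(P)}\cap\overline{Y_\nu}\subseteq H\cup\{x\in U\mid u(x)=c\}.$$
The last set has empty interior and bounded complexity. So $\mathcal T$ is tame, and Theorem 5 applies. □

**Example 2.** Proposition 19 applies to each of the following axioms:
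$$f(x)\approx f(y)\to x\approx y,\qquad f(x)\le f(y)+1,\qquad z\approx x+y\to f(z)\le g_1(x)+g_2(y).$$
They define local extensions, because a missing value can be chosen fresh, equal to an existing value, or sufficiently small or large, respectively.

The second theory has no uniform interpolation in its own signature. Suppose that $\psi(c)$ is a uniform interpolant of $f(e)\approx c$, and take the real algebraic numbers with $f=0$. Extending $f$ to $\mathbb R$ by the value $1$ shows that $\psi(1)$ holds in this structure. So $\psi(1)$ also holds when $f$ is extended by $-1$. This is impossible, since $\psi(c)$ must entail $c\le f(c')+1$ for a new constant $c'$.

**Proposition 20.** *Let $\mathcal T_1$ and $\mathcal T_2$ satisfy (A1) and (A2), with disjoint sets $\Sigma_1,\Sigma_2$ of extension symbols. If both have a repair, then so does $\mathcal T_1\cup\mathcal T_2$.*

*Proof:* Lemma 2(a) holds for the union, so by Remark 1 it suffices to prove tameness. Use the same $d$ and $r$ for all three theories. Let $P=P_1\cup P_2$ be consistent, where $P_i$ consists of the $\Sigma_i$-entries. Enlarging $P$ only enlarges frontiers, so we may assume that there are entries $p_i\in P_i$.

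For a tuple $b$, let $b^i$ result from replacing the entries of the other theory by $p_i$. This turns a pattern $\pi$ into patterns $\pi^i$ for $\mathcal T_i$, with $p_i$ as an additional parameter. Marking their sets by the superscript $i$, we have $Z(P)\subseteq Z^i(P_i)$ and $F_b\subseteq F^1_{b^1}\cup F^2_{b^2}$. Hence $\Gamma(P)\subseteq\Gamma^1(P_1)\cup\Gamma^2(P_2)$, and the two degree bounds add. □

The counterexample in [19] uses linear arithmetic. For monotone functions, a direct argument shows that the obstruction is present without multiplication.

**Proposition 21.** *The extension of linear real arithmetic by one monotone unary function $f$, with or without the axiom $f(x)\le1$, has no repair.*

*Proof:* Let $0<e_1<\dots<e_n<1$ be rational and let $\delta=1/(2n)$. The equations
$$f((2i-1)\delta)\approx f(2i\delta)\approx e_i\qquad(1\le i\le n)$$
are satisfiable, so they hold in a model of any conservative extension. In this model the formula
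$$\exists x\,\big(\delta\le x\le1-\delta\ \wedge\ f(x)\approx y\ \wedge\ f(x+\delta)\approx y\big)$$
defines exactly $\{e_1,\dots,e_n\}$. The reason is that $[x,x+\delta]$ contains one of the prescribed arguments.

Given a binary relation on $\{1,\dots,N\}$, choose a rational $\tau>0$ with $3\tau4^N<1/2$. Let the $e_i$ be the numbers $\tau4^u$, $1\le u\le N$, and the numbers $1/2+\tau(4^u+2\cdot4^{u'})$ for related pairs $(u,u')$. Take the members below $1/2$ as the domain, and relate $y$ to $y'$ if $1/2+y+2y'$ is a member. This is one interpretation, with parameter $\delta$, of all finite binary relations.

Undecidability follows as in Theorem 18. Lemma 3 applies, since its proof uses only that the theory has $\forall\exists$ axioms. □

## 8 Conclusions

We characterized the local extensions of real closed fields by finitely many flat clauses in which uniform interpolation can be made computable, by enlarging the language, without losing decidability. They are those whose frontiers lie on hypersurfaces of bounded degree. For these theories, the infinite sets of consequences discussed in [19] have finite representations which can be combined, tested and projected repeatedly. For all others, including monotone functions, no formalism supports these three operations together.

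Several questions remain. We do not know whether tameness is decidable from $\mathcal K$, or when a repair exists over a finite signature, and we give no complexity bounds. The general negative result uses multiplication, so the corresponding classification over linear arithmetic is open beyond Proposition 21. We have also not treated $\Psi$-local extensions in which Lemma 2(a) fails.
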